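# Training Linear Networks Without Their Untangling: A Sharp Threshold at Twice the Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brand, Ganian and Rocton showed that a linear-activated neural network can be trained to optimality in polynomial time when it is supplied with an *untangling*, a routing structure which is NP-hard to find. We ask what it costs to train a network that has an untangling when nobody supplies it. The cost turns out to be a factor of exactly two in the number of hidden neurons. If every hidden neuron may be duplicated, optimal weights can be computed in randomized polynomial time, at any depth. With $2-\varepsilon$ times as many hidden neurons the task is NP-hard, already for one hidden layer and however the copies are distributed. Without extra neurons, we train such networks in randomized time $2^k$ times a polynomial, where $k$ is the number of hidden neurons. These algorithms never compute an untangling, and they could not afford to. Under the Exponential Time Hypothesis, finding one takes time $k^{\Omega(k)}$, and finding one remains NP-hard when the network may be enlarged by any constant factor.

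## 1 Introduction

Neural networks with linear activations are the simplest setting in which one can study how the wiring of a network affects the complexity of training it. The training problem, Lin-NNT, asks for weights and biases minimizing the squared loss of a given architecture on a given data set. It is a regression problem when consecutive layers are completely connected, and it is $\exists\mathbb R$-complete in general (Abrahamsen et al., 2021).

Brand, Ganian and Rocton (2023) found an island of tractability between these extremes. An *untangling* assigns to each input and each output its own connected block of neurons, so that two blocks are joined by an edge whenever the input can reach the output. Given an untangling, Lin-NNT is solvable in polynomial time. The same authors proved that deciding whether an untangling exists is NP-hard. They also gave algorithms for finding one, including an algorithm running in time $k^{\mathcal O(k)}\cdot|V|$ on architectures with vertex set $V$ and $k$ hidden neurons.

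This leaves a question which, to our knowledge, has not been raised: **is it enough that an untangling exists, or must the training algorithm know it?** The hardness of finding untanglings does not settle this, because optimal weights need not reveal one. Consider two inputs $x_1,x_2$ feeding three hidden neurons, with three outputs attached to each pair of hidden neurons. An untangling would have to split every pair between the two inputs, which is impossible. Yet if the hidden neurons compute $x_1$, $x_2$ and $x_1+x_2$, then every output can compute any linear function. Moreover, the mere existence of an untangling already makes the optimal *value* of the loss easy to compute. Any difficulty must lie in finding the weights.

**Contributions.** We measure the cost of a missing untangling by how much the network must be *widened*, where widening replaces hidden neurons by several copies with the same connections.

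Our first contribution is a randomized algorithm which, after duplicating any $d$ of the $k$ hidden neurons, finds optimal weights in time $2^{k-d}$ times a polynomial (Theorem 7). For $d=0$, this improves the best known dependence on $k$ for training these architectures from $k^{\mathcal O(k)}$ to $2^k$. For $d=k$ the running time is polynomial. In that case the algorithm applies well beyond untanglings: it handles every architecture that can match linear regression on all data sets (Theorem 9).

Our second and main contribution is that the factor two is optimal. For every $\varepsilon>0$, training an architecture that admits an untangling is NP-hard even if the algorithm may choose any widening with $(2-\varepsilon)k$ hidden neurons (Theorem 12 and Corollary 13). In particular, the untangling cannot be dropped from the input in the theorem of Brand et al. The result excludes every multiplicative approximation, and for bounded weights it gives an additive gap linear in $k$. Under the Exponential Time Hypothesis (ETH), the factor $2^k$ above also cannot be replaced by $2^{o(k)}$ (Theorem 14).

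Finally, we show that finding an untangling is harder than training, in terms of both time and width. Under ETH, the $k^{\mathcal O(k)}$ algorithm of Brand et al. is optimal (Theorem 15). Furthermore, no constant widening factor makes it tractable to find an untangling, or to train with non-negative weights (Theorem 16). The threshold at two therefore depends on cancellations between paths.

**Paper Organization.** Section 2 fixes notation and Section 3 reviews earlier work. Section 4 presents the algorithms and Section 5 the matching lower bounds. Section 6 treats the complexity of finding untanglings.

## 2 Preliminaries

**Linear Networks.** An *architecture* is a directed acyclic graph $G=(V,E)$ without isolated vertices. Its sources form the set $X$ of *inputs*, and its sinks form the set $Y$ of *outputs*. The other vertices form the set $H$ of *hidden neurons*, and $k=|H|$. Our algorithms accept all architectures. Our lower bounds use only layered ones, in which every edge joins consecutive layers.

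For weights $w\in\mathbb R^E$, let $M_G(w)\in\mathbb R^{X\times Y}$ be the matrix whose $(x,y)$-entry is the sum, over all paths from $x$ to $y$, of the product of the weights on the path. With linear activations, the network computes $\xi\mapsto M_G(w)^T\xi+c$. The vector $c$ depends on the biases, and can be set arbitrarily through the biases of the outputs.

A pair $(x,y)\in X\times Y$ is *reachable* if $G$ has a path from $x$ to $y$. Let $\mathcal M_G$ be the linear space of matrices vanishing on all other pairs. Clearly $M_G(w)\in\mathcal M_G$.

**Training.** An instance of Lin-NNT consists of $G$ and a finite data set $D\subseteq\mathbb Q^X\times\mathbb Q^Y$. We write $L$ for its encoding length. The *loss* of a function $f$ is $\sum_{(\xi,\eta)\in D}\|\eta-f(\xi)\|_2^2$.

Let $\mathrm{reg}(G,D)$ be the least loss of a function $\xi\mapsto M^T\xi+c$ with $M\in\mathcal M_G$. This is a linear least-squares problem, so a rational minimizer can be computed in polynomial time from the normal equations.

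In our reductions the data will describe a *target* matrix $M^\star$. Let $D(M^\star)$ consist of the points $\pm(\mathbf e_x,M^\star_x)$ for $x\in X$, where $\mathbf e_x$ is a unit vector and $M^\star_x$ is row $x$ of $M^\star$. On this data set, the function $\xi\mapsto M^T\xi+c$ has loss

$$2\|M-M^\star\|_F^2+2|X|\cdot\|c\|_2^2. \tag{1}$$

**Untanglings.** An *untangling* of $G$ is a family of pairwise disjoint vertex sets, consisting of *input blocks* $I_x$ for $x\in X$ and *output blocks* $O_y$ for $y\in Y$, such that:

- $x$ is the only source of the induced subgraph $G[I_x]$;
- $y$ is the only sink of $G[O_y]$; and
- for each reachable pair $(x,y)$, some edge $e_{xy}$ leads from $I_x$ to $O_y$.

The following is the argument behind the training algorithm of Brand et al. (2023).

**Observation 1.** *Suppose $G$ has an untangling.*

*(a) Every reachable pair $(x,y)$ is joined by a path inside $I_x\cup O_y$.*

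*(b) There is a set of edges inside the blocks such that the following holds for every $M\in\mathcal M_G$. Giving these edges weight $1$, each $e_{xy}$ weight $M_{xy}$, and all other edges weight $0$ yields $M_G(w)=M$.*

*Proof.* By acyclicity, $G[I_x]$ has a spanning tree directed away from $x$, and $G[O_y]$ has one directed towards $y$. Take the edges of these trees. Together with the edges $e_{xy}$, they contain exactly one path from $x$ to $y$ for each reachable pair. It runs through the tree of $I_x$, the edge $e_{xy}$, and the tree of $O_y$. ∎

**Widenings.** A *widening* of $G$ replaces each hidden neuron $v$ by some number $m(v)\ge1$ of copies, and keeps one copy of each input and output. Two copies are joined by an edge exactly when their originals are. The *size* of the widening is $\sum_{v\in H}m(v)$. For $T\subseteq H$, we denote by $G^T$ the widening in which each $v\in T$ has two copies $v^1,v^2$ and all other vertices have one.

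Widening preserves reachability, so no widening has loss below $\mathrm{reg}(G,D)$. By Observation 1, if $G$ admits an untangling then $\mathrm{reg}(G,D)$ is the optimal loss of $G$ and of all its widenings. The extra neurons then add no expressive power, and any benefit they bring is computational.

## 3 Synopsis of Known Results

### 3.1 Sparse and Overparameterized Networks

Le, Riccietti and Gribonval (2023a) proved that matrix factorization with prescribed supports, which corresponds to Lin-NNT with one hidden layer, is NP-hard. They also showed that the infimum of the loss need not be attained (2023b). For matrix completion, Hardt et al. (2014) gave conditional lower bounds against algorithms that may use a larger rank. None of these results assumes an untangling.

The factor two is familiar from the study of *expressivity*. Blekherman and Teitler (2015) bounded maximum rank by twice the generic rank. Kileel, Trager and Bruna (2019) showed that if a fully connected polynomial network realizes a full-dimensional set of functions, then doubling its widths makes it realize the whole ambient space. Doubling a network so that it behaves like its linearization is also a known device in lazy training (Chizat et al., 2019).

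Replacing an unknown routing by random linear combinations is the central idea of algebraic and random network coding (Koetter and Médard, 2003; Ho et al., 2006). The distinction between being promised a structure and being handed it was studied for graph algorithms by Raghavan and Spinrad (2003).

### 3.2 Sources of Hardness

A *hitting set* of a hypergraph is a vertex set that meets every hyperedge. Hitting sets are the complements of independent sets, and we state the first two results below in this form.

**Fact 2** (Holmerin, 2002). *For every $\delta>0$, it is NP-hard to distinguish the following cases for an $N$-vertex hypergraph with hyperedges of size at most four: the vertices can be partitioned into two hitting sets, or every hitting set has at least $(1-\delta)N$ vertices.*

**Fact 3** (Guruswami and Lee, 2018). *For every integer $q\ge2$ and every $\delta>0$, it is NP-hard to distinguish the following cases for an $N$-vertex hypergraph: the vertices can be partitioned into $q$ hitting sets, or every hitting set has at least $(1-\delta)N$ vertices.*

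**Fact 4.** *Assume ETH.*

*(a) 3-SAT with $\mu$ clauses cannot be solved in time $2^{o(\mu)}$* (Impagliazzo et al., 2001).

*(b) Given two simple undirected graphs with $n$ vertices each, one cannot decide in time $2^{o(n\log n)}$ whether the first is isomorphic to a subgraph of the second* (Cygan et al., 2017).

### 3.3 Relation to Our Results

Section 4 combines the doubling and network coding ideas into an exact training algorithm for arbitrary acyclic architectures. Section 5 shows that the factor two is needed for computational reasons, even on architectures that are already as expressive as any of their widenings.

## 4 Training Without an Untangling

An untangling tells each hidden neuron which block it belongs to. We show that one bit of this information suffices: whether the neuron is on the side of the inputs or of the outputs.

**Training Across a Cut.** A *cut* of $G$ is a set $F$ with $X\subseteq F\subseteq V\setminus Y$. An edge is *crossing* if it leaves $F$, *returning* if it enters $F$, and *inner* otherwise. Give all returning edges weight $0$. An input–output path without returning edges contains exactly one crossing edge. Hence, once the weights $u$ of the inner edges are fixed, the matrix of the network depends *linearly* on the weights of the crossing edges.

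Let $J_F(u)$ be the matrix of this linear map. It has one column for each crossing edge and one row for each of the $r=\dim\mathcal M_G$ reachable pairs. We call $F$ *good* if $J_F(u)$ has rank $r$ for some real $u$.

**Lemma 5.** *There is a randomized polynomial-time algorithm that, given $(G,D)$ and a cut $F$, either outputs rational weights and biases of loss $\mathrm{reg}(G,D)$ or reports failure. If $F$ is good, it fails with probability at most $1/2$.*

*Proof.* Compute a rational pair $(M,c)$ attaining $\mathrm{reg}(G,D)$. Choose the inner weights $u$ independently and uniformly from $\{1,\dots,2r|V|\}$.

A column of $J_F(u)$ is obtained by giving its crossing edge weight $1$, giving the other crossing edges weight $0$, and evaluating the network in topological order. The entries are integers of size at most $2^{|V|}(2r|V|)^{|V|}$, so this takes polynomial time. If $J_F(u)$ has rank $r$, solve a linear system for crossing weights that realize $M$, and use $c$ as the output biases and $0$ as the other biases. Otherwise report failure.

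The entries of $J_F(u)$ are polynomials in $u$ of degree less than $|V|$. If $F$ is good, some $r\times r$ minor is therefore a non-zero polynomial of degree at most $r|V|$. By the Schwartz–Zippel lemma (Schwartz, 1980), it vanishes at the chosen point with probability at most $1/2$. ∎

**Lemma 6.** *If a cut $F$ contains all input blocks of some untangling and avoids all of its output blocks, then $F$ is good.*

*Proof.* Consider the weights from Observation 1(b). Edges inside blocks are inner, and the edges $e_{xy}$ are crossing. Thus all returning edges have weight $0$, and the inner weights $u$ do not depend on $M$. Since every $M\in\mathcal M_G$ is realized, $J_F(u)$ has rank $r$. ∎

For a duplicated neuron even this one bit is unnecessary, since we can place a copy on each side.

**Theorem 7.** *There is a randomized algorithm that, given an instance $(G,D)$ of Lin-NNT and a set $T\subseteq H$,*

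- *runs in time $2^{k-|T|}\cdot\mathrm{poly}(L)$;*
- *either outputs rational weights and biases for $G^T$ of loss $\mathrm{reg}(G,D)$, or reports failure; and*
- *fails with probability at most $1/2$ if $G$ admits an untangling.*

*Proof.* For each $U\subseteq H\setminus T$, apply Lemma 5 to $G^T$ and the cut

$$F_U=X\cup U\cup\{v^1: v\in T\}.$$

Output a solution if any of these calls finds one. The first two claims are immediate.

Suppose $G$ has an untangling. Replace each $v\in T$ that lies in an input block by $v^1$, and each $v\in T$ that lies in an output block by $v^2$. This preserves the edges inside and between blocks, so it yields an untangling of $G^T$. Let $U$ consist of the neurons of $H\setminus T$ that lie in input blocks. Then $F_U$ is good by Lemma 6, and the corresponding call succeeds with probability at least $1/2$. ∎

Taking $T=\emptyset$ trains $G$ itself in time $2^k\cdot\mathrm{poly}(L)$, while $T=H$ gives polynomial time. The algorithm never returns a suboptimal solution, so it can be repeated until it succeeds.

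**Beyond Untanglings.** For $T=H$, a much weaker assumption suffices. Adapting a term of Kileel et al. (2019), call $G$ *thick* if the set $\{M_G(w):w\in\mathbb R^E\}$ has non-empty interior in $\mathcal M_G$.

**Lemma 8.** *If $G$ is thick, then $F=X\cup\{v^1:v\in H\}$ is a good cut of $G^H$.*

*Proof.* By Sard's theorem, the critical values of the polynomial map $M_G:\mathbb R^E\to\mathcal M_G$ have measure zero. As $G$ is thick, the derivative of $M_G$ is surjective at some point $w$.

Write $x^1=x$ for inputs and $y^2=y$ for outputs. Every edge $e=vv'$ of $G$ has exactly one crossing copy, which leads from $v^1$ to $(v')^2$. Denote its weight by $t_e$, and give every inner copy of $e$ the weight $w_e$.

The input–output paths of $G^H$ without returning edges correspond bijectively to pairs consisting of an input–output path of $G$ and the edge at which it crosses. The $(x,y)$-entry of the matrix of $G^H$ is therefore

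$$\sum_{\text{paths }\gamma\text{ from }x\text{ to }y}\ \ \sum_{e\in\gamma}\ t_e\prod_{e'\in\gamma\setminus\{e\}}w_{e'}\;=\;\sum_{e\in E}t_e\,\frac{\partial M_G(w)_{xy}}{\partial w_e}.$$

For these inner weights, $J_F$ is thus the derivative of $M_G$ at $w$, which has rank $r$. ∎

Combining Lemmas 5 and 8, we obtain:

**Theorem 9.** *Given an instance $(G,D)$ of Lin-NNT in which $G$ is thick, optimal weights and biases for $G^H$ can be computed in expected polynomial time. They are rational and have loss $\mathrm{reg}(G,D)$.*

This covers every architecture whose loss has infimum $\mathrm{reg}(G,D)$ for all $D$. Indeed, by (1) the matrices realized by such an architecture are dense in $\mathcal M_G$. They form a semialgebraic set, and a dense semialgebraic set has non-empty interior.

## 5 The Factor Two Is Optimal

We now construct architectures in which almost every hidden neuron has to be duplicated. A zero entry of the target will force a neuron with a single copy to serve either its input or its output. The other entries will make this choice hard.

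**From Grids to Architectures.** A *grid* consists of sets $A$ of *rows* and $B$ of *columns*, a set $Z\subseteq A\times B$ of *cells* meeting every row and column, and two non-empty families $P,Q$ of non-empty subsets of $Z$.

If $p\in P$ meets row $a$, we call $(a,p)$ a *row constraint*. Its cells are the cells of $p$ in row $a$. Likewise, if $q\in Q$ meets column $b$, then $(q,b)$ is a *column constraint*, whose cells are the cells of $q$ in column $b$. We require every constraint to have at most four cells. A subset of $Z$ *hits* a constraint if it contains one of its cells.

The architecture $G$ of a grid has inputs $A\sqcup Q$ and outputs $B\sqcup P$. Its single hidden layer consists of the cells and one further neuron $h_p$ for each $p\in P$. Its edges are:

- $a\to z\to b$ for each cell $z=(a,b)$;
- $z\to p$ whenever $z\in p\in P$, and $q\to z$ whenever $z\in q\in Q$; and
- $q\to h_p\to p$ for all $q\in Q$ and $p\in P$.

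There are four kinds of reachable pairs. We list them together with the target $M^\star\in\mathcal M_G$.

| Reachable pair | Hidden neurons on its paths | Entry of $M^\star$ |
|---|---|---|
| cell $(a,b)$ | that cell only | $0$ |
| row constraint $(a,p)$ | the cells of the constraint | $1$ |
| column constraint $(q,b)$ | the cells of the constraint | $1$ |
| $(q,p)\in Q\times P$ | $h_p$ and the cells of $q\cap p$ | $0$ |

The data set is $D(M^\star)$.

**Lemma 10.** *If $R\subseteq Z$ hits all row constraints and $Z\setminus R$ hits all column constraints, then $G$ admits an untangling and attains loss $0$ with weights in $\{0,1\}$.*

*Proof.* Let $I_a$ consist of $a$ and the cells of $R$ in row $a$. Let $O_b$ consist of $b$ and the cells of $Z\setminus R$ in column $b$. Set $I_q=\{q\}$ and $O_p=\{h_p,p\}$. These blocks are disjoint and induce stars with the required sources and sinks.

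It remains to find an edge for each reachable pair. For a cell $z=(a,b)$, use $z\to b$ if $z\in R$ and $a\to z$ otherwise. For a row constraint $(a,p)$, use $z\to p$ with $z$ one of its cells in $R$. For a column constraint $(q,b)$, use $q\to z$ with $z$ one of its cells outside $R$. For $(q,p)$, use $q\to h_p$. The claim about weights follows from Observation 1(b). ∎

The converse direction has to account for arbitrary real weights on an arbitrary widening.

**Lemma 11.** *Let $W\ge1$, and suppose a widening of $G$ of size $s$ attains loss $\lambda$ with weights in $[-W,W]$. Then there are sets $R,C\subseteq Z$ such that $R$ hits all row constraints, $C$ hits all column constraints, and*

$$|R|+|C|\le s+\tfrac12(8W)^4\lambda .$$

*If the widening is $G$ itself and $\lambda=0$, then $R$ and $C$ can be chosen disjoint.*

*Proof.* Let $M$ be the matrix of the network and let $\tau=1/(8W)$. Call a reachable pair *bad* if $M$ and $M^\star$ differ on it by at least $\tau^2$. By (1), the number of bad pairs is at most $\lambda/(2\tau^4)=\frac12(8W)^4\lambda$.

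We first define sets $R_0$ and $C_0$. A cell with at least two copies belongs to both. A cell $z=(a,b)$ with one copy belongs to $R_0$ if the weight of $a\to z$ has absolute value at least $\tau$. It belongs to $C_0$ if the same holds for $z\to b$.

Suppose a cell $z=(a,b)$ with one copy lies in both sets. Then $M_{ab}$ is the product of these two weights, so $|M_{ab}|\ge\tau^2$ and the pair $(a,b)$ is bad. Each cell $z$ therefore contributes at most $m(z)$ to $|R_0|+|C_0|$, or at most $m(z)+1$ if it is bad. Hence

$$|R_0|+|C_0|\le s+(\text{number of bad cells}).$$

Next, suppose $R_0$ misses a row constraint $(a,p)$. None of its cells has more than one copy, so there are at most four paths from $a$ to $p$. The weight of each has absolute value at most $\tau W=1/8$. Thus $|M_{ap}|\le1/2$, and $(a,p)$ is bad. Symmetrically, every column constraint missed by $C_0$ is bad.

Obtain $R$ from $R_0$ by adding one cell of each missed row constraint, and obtain $C$ from $C_0$ in the same way. Then $|R|+|C|$ is at most $s$ plus the number of bad pairs, as claimed.

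If $\lambda=0$, no pair is bad, so $R=R_0$ and $C=C_0$. If moreover each cell has one copy, these sets are disjoint. ∎

We apply the lemmas to a Latin square, so that every row and every column contains a full copy of one hard hypergraph.

**Theorem 12.** *For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following cases for an instance $(G,D)$ of Lin-NNT with one hidden layer and data entries in $\{-1,0,1\}$.*

- ***Yes:*** *$G$ admits an untangling and attains loss $0$ with weights in $\{0,1\}$.*
- ***No:*** *for every $W\ge1$, every widening of $G$ of size at most $(2-\varepsilon)k$ with weights in $[-W,W]$ has loss at least $\varepsilon k/(8W)^4$. In particular, no such widening attains loss $0$ with any real weights.*

*Proof.* Let $\delta=\varepsilon/8$, and take an instance of Fact 2 with $N$ vertices and hyperedge set $\mathcal E$. We may assume that $\mathcal E$ and its members are non-empty.

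Replacing the hypergraph by $t$ disjoint copies preserves both cases of Fact 2. For $t=\lceil|\mathcal E|/\delta\rceil$ we have $t|\mathcal E|\le\delta(tN)^2$. We may therefore also assume $|\mathcal E|\le\delta N^2$.

Identify the vertices with the cyclic group $\mathbb Z_N$. Let $A$ and $B$ be copies of $\mathbb Z_N$, and let $Z=A\times B$. Let each of $P$ and $Q$ be a copy of the family of sets

$$Z_e=\{(a,b): a+b\in e\},\qquad e\in\mathcal E .$$

The map $(a,b)\mapsto a+b$ is a bijection from any row to the vertex set, and it turns the constraints of that row into exactly the hyperedges. The same holds for columns. In particular, every constraint has at most four cells. The architecture of this grid can be built in polynomial time and has

$$k=N^2+|\mathcal E|\le(1+\delta)N^2$$

hidden neurons.

Suppose both $S$ and $\mathbb Z_N\setminus S$ are hitting sets. Then Lemma 10 applies to $R=\{(a,b):a+b\in S\}$, and we are in the Yes case.

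Suppose instead that every hitting set has at least $(1-\delta)N$ vertices. Consider a widening of size $s\le(2-\varepsilon)k$ with weights in $[-W,W]$ and loss $\lambda$, and take $R,C$ from Lemma 11. Every row contains at least $(1-\delta)N$ cells of $R$, and every column contains at least $(1-\delta)N$ cells of $C$. Therefore

$$(2-\varepsilon)k+\tfrac12(8W)^4\lambda\;\ge\;2(1-\delta)N^2\;\ge\;\frac{2(1-\delta)}{1+\delta}\,k\;\ge\;(2-4\delta)k\;=\;\Big(2-\frac\varepsilon2\Big)k .$$

This gives $\lambda\ge\varepsilon k/(8W)^4$. ∎

**Corollary 13.** *Fix $\varepsilon\in(0,1)$. Suppose a polynomial-time algorithm, on every instance whose architecture admits an untangling, outputs a widening of size at most $(2-\varepsilon)k$ together with rational weights and biases whose loss is within some finite factor of the optimum. Then $\mathrm P=\mathrm{NP}$. If a randomized algorithm does so with probability at least $1/2$, then $\mathrm{RP}=\mathrm{NP}$.*

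*Proof.* Run the algorithm on an instance from Theorem 12, stopping it if it exceeds its time bound. Accept if it returns a widening of the permitted size with loss $0$, which can be checked in polynomial time. In the Yes case the optimum is $0$, so every successful run is accepted. In the No case no run is accepted. ∎

Theorem 7 with $T=H$ and Corollary 13 together establish the threshold at two.

*Remark.* Lemma 11 never uses $m(v)\ge1$. The lower bound thus persists if the algorithm may delete neurons and spend the savings elsewhere. On the other hand, the additive gap has to depend on $W$, since on every grid the infimum of the loss is $0$. To see this, give the edges $a\to z\to b$ a small weight $\rho$, satisfy each constraint by one edge of weight $1/\rho$, and cancel the entries $(q,p)$ through $h_p$. The resulting loss is $2|Z|\rho^4$.

A sparse grid shows that the running time of Theorem 7 for $T=\emptyset$ is also of the right order.

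**Theorem 14.** *Under ETH, no algorithm computes optimal rational weights and biases in time $2^{o(k)}\cdot\mathrm{poly}(L)$ for all instances whose architecture has one hidden layer and admits an untangling.*

*Proof.* Take a 3-SAT formula with $\mu$ non-empty clauses. We may assume that no clause repeats a variable and that some variable occurs with both signs. Form a grid whose rows are the clauses, whose columns are the occurring variables, and whose cells are the occurrences. Let $P=\{Z\}$, and let $Q$ consist of all pairs of opposite occurrences of the same variable. The architecture has $k\le3\mu+1$ hidden neurons.

Given a satisfying assignment, the set $R$ of true occurrences meets the assumptions of Lemma 10. The architecture then admits an untangling and its optimal loss is $0$.

Conversely, weights of loss $0$ yield disjoint sets $R,C$ by Lemma 11. Then $R$ contains an occurrence from every clause. It contains no two opposite occurrences, since $C$ hits every such pair. Hence the formula is satisfiable.

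Running the assumed algorithm and checking for loss $0$ would thus contradict Fact 4(a). ∎

Under the randomized version of ETH, the same proof excludes randomized algorithms.

## 6 Untangling Is Harder Than Training

One might hope to match the bounds of Section 4 by first computing an untangling more cleverly. We rule this out in both regimes.

**Few Hidden Neurons.** Training requires guessing only a side for each neuron. An untangling, in contrast, can be forced to encode a permutation.

**Theorem 15.** *Under ETH, no algorithm decides in time $2^{o(k\log k)}\cdot\mathrm{poly}(|V|)$ whether an architecture with two hidden layers admits an untangling. The same holds for finding an untangling that is promised to exist.*

*Proof.* The second claim follows from the first, since an untangling can be verified in polynomial time. For the first, let $K,K'$ be $n$-vertex graphs as in Fact 4(b). We may assume that $K'$ has an edge, so that $n\ge2$.

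For each $v\in V(K)$, create inputs $v_1,v_3$ and outputs $v_2,v_4$. For each $z\in V(K')$, create hidden neurons $z_1,z_2,z_3,z_4$. Add the following edges:

- for all $v$ and $z$, the edges $v_i\to z_i$ for odd $i$ and $z_i\to v_i$ for even $i$;
- for all $z$, the edges $z_1\to z_2$, $z_3\to z_2$ and $z_3\to z_4$; and
- $z_1\to z'_4$ for all ordered pairs $z,z'$ adjacent in $K'$.

The *demands* are the pairs $(v_1,v_2)$, $(v_3,v_2)$ and $(v_3,v_4)$ for all $v$, together with $(v_1,v'_4)$ for all ordered pairs $v,v'$ adjacent in $K$. All demands are reachable.

Finally, for each input $x$ add a path $x\to g_x\to g'_x$ through two new hidden neurons. Add an edge $g'_x\to y$ whenever $y$ is an output and $(x,y)$ is not a demand. No path joining a demand uses these new neurons. In total, $k=8n$.

Suppose a bijection $\pi:V(K)\to V(K')$ maps edges to edges. Let the block of $v_i$ be $\{v_i,\pi(v)_i\}$, and add $g_x,g'_x$ to the block of each input $x$. Demands are served by edges between the neurons $\pi(v)_i$, and all other pairs are served by the edges $g'_x\to y$. This is an untangling.

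Conversely, take an untangling. Say that $v$ *owns* a neuron if that neuron lies in the block of one of $v_1,\dots,v_4$. Each neuron has at most one owner. Apply Observation 1(a) to the demands $(v_1,v_2)$, $(v_3,v_2)$ and $(v_3,v_4)$. We obtain $z,z',z''$ such that $v$ owns

$$z_1,\ z_2,\qquad z'_3,\ z'_2,\qquad z''_3,\ z''_4 .$$

For each index $i$ there are only $n$ neurons with that index, and each of the $n$ vertices of $K$ owns at least one of them. Hence each owns exactly one. It follows that $z=z'=z''$, and that setting $\pi(v)=z$ defines a bijection.

Now let $v,v'$ be adjacent in $K$. Observation 1(a) gives a path $v_1\to z_1\to z'_4\to v'_4$ whose hidden neurons are each owned by $v$ or $v'$. Thus $z,z'\in\{\pi(v),\pi(v')\}$. As $z$ and $z'$ are adjacent in $K'$, they are distinct, and so $\pi(v)$ and $\pi(v')$ are adjacent.

The architecture therefore admits an untangling exactly when $K$ is isomorphic to a subgraph of $K'$, and Fact 4(b) applies. ∎

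**Widened Networks.** Our last reduction adapts the construction that Brand et al. (2023) used to prove NP-hardness. We start from Fact 3 in place of a partition into dominating sets.

**Theorem 16.** *For every constant $\kappa\ge1$, it is NP-hard to distinguish the following cases for an instance of Lin-NNT with one hidden layer.*

- ***Yes:*** *$G$ admits an untangling and attains loss $0$ with weights in $\{0,1\}$.*
- ***No:*** *no widening of size at most $\kappa k$ admits an untangling, and none attains loss $0$ with non-negative weights.*

*Proof.* Apply Fact 3 with an integer $q>2\kappa$ and $\delta=1/2$. Deleting isolated vertices preserves both cases, so assume there are none.

The inputs are $1,\dots,q$. The hidden neurons are the $k=N$ vertices of the hypergraph, and every input feeds all of them. For each hyperedge $e$ and each input $i$ there is an output $(e,i)$, fed by the vertices of $e$. The target has $M^\star_{j,(e,i)}=1$ if $j=i$ and $0$ otherwise.

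A partition into hitting sets $S_1,\dots,S_q$ yields an untangling with $I_i=\{i\}\cup S_i$ and singleton output blocks. Observation 1(b) then gives the Yes case.

Now suppose every hitting set has at least $N/2$ vertices, and let a widening realize $M^\star$ with non-negative weights. Call one of its hidden neurons *$i$-pure* if the weight from input $i$ is positive and the weights from all other inputs are zero.

Since the entry at $(i,(e,i))$ is $1$, some copy of a vertex of $e$ has a positive weight from $i$ and a positive weight to $(e,i)$. Since the entries at $(j,(e,i))$ vanish for $j\ne i$, this copy is $i$-pure. The originals of the $i$-pure neurons therefore form a hitting set. No neuron is pure for two inputs, so the widening has size at least $qN/2>\kappa k$.

By Observation 1(b), a widening with an untangling realizes $M^\star$ with non-negative weights. It therefore obeys the same bound. ∎

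The same construction shows how far Theorem 9 extends beyond untanglings. Apply it to the complete $q$-uniform hypergraph on $k=2q$ vertices. With a Vandermonde matrix in the first layer, any $q$ hidden neurons compute independent linear forms, so the architecture realizes every matrix and is thick. Every hitting set has more than $q$ vertices, so a widening with an untangling needs more than $k^2/4$ hidden neurons.

## 7 Concluding Remarks

The existence of an untangling does not by itself make optimal training tractable. It does so after doubling the hidden neurons, and no smaller constant factor suffices unless $\mathrm{RP}=\mathrm{NP}$. Since doubling these architectures does not change the functions they can compute, this is a sharp threshold for the purely computational benefit of overparameterization. Our results leave three questions open:

1. Can the polynomial-time algorithm for the doubled network be made deterministic?
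2. If weights may be arbitrarily large, can an architecture that admits an untangling be trained to any prescribed *additive* error in polynomial time, without widening? By the remark in Section 5, our reduction does not exclude this.
3. Can the base $2$ in the running time $2^k\cdot\mathrm{poly}(L)$ be lowered?
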